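# Sharp effective sample sizes for online Bayesian phylogenetic inference via Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online phylogenetic Sequential Monte Carlo (SMC) updates a posterior sample of evolutionary trees by grafting each new sequence onto the sampled trees. Dinh, Darling and Matsen showed that, under an assumption on average branch lengths, the effective sample size (ESS) of an update is at least a fraction of the number of particles that does not depend on the number of taxa $n$. This fraction is exponentially small in the sequence length $S$.

We first show that their assumption holds for every data set, and that an exponential loss in $S$ is unavoidable for some data. We then determine the order of the ESS for sequences generated by the model, uniformly over $n\le\exp(S^\eta)$ for a constant $\eta>0$. Depending on the proposal, the number of particles per effective sample is of order $nS$, $n$, $S$ or $1$. In particular, an explicit proposal retains a fraction of its particles that depends on neither the number of taxa nor the sequence length.

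## 1 Background and main results

Sequence databases grow continually, and recomputing a phylogenetic posterior after every addition is expensive. Online phylogenetic SMC reuses the old posterior. It attaches the new taxon to each of $K$ sampled trees and corrects the result with importance weights. The ESS measures how many of these weighted trees remain useful.

Dinh, Darling and Matsen (2018), hereafter DDM, proved that the large-$K$ limit $\mathcal R$ of $K/\mathrm{ESS}$ is bounded in $n$, provided the posterior average branch length stays away from zero. Without that assumption their bounds grow linearly or quadratically in $n$. For DNA, all of these bounds grow at least like $4^S$, so they give no practical guarantee for sequences of realistic length.

Fourment et al. (2018) found experimentally that proposals resembling the prior perform poorly and that guided proposals do much better. It is also known that one new taxon can substantially change an inferred tree (Cueto and Matsen, 2011; Bouckaert et al., 2022). Pascall (2026) studies the effect of new taxa on posterior variances. General finite-sample theory for SMC (Marion et al., 2018) takes quantities such as $\mathcal R$ as inputs. We know of no improvement on the bounds of DDM for $\mathcal R$ itself.

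For arbitrary data, we remove the branch length assumption (Theorem 5.1) and show that no proposal can avoid exponential dependence on $S$ (Proposition 5.2). Our main result, Theorem 5.3, concerns data generated by the model. With probability as close to one as desired, and for all $n\le\exp(S^\eta)$, the ratio $\mathcal R$ is bounded above and below by constant multiples of the following quantities.

| Choice of edge | Diffuse position on the edge | Focused position on the edge |
|---|---|---|
| Length-based | $nS$ | $n$ |
| Likelihood-based | $S$ | $1$ |

Posterior concentration alone does not give this result. The ratio $\mathcal R$ is a second moment, and trees of posterior probability $e^{-cS}$ could dominate it. We show that, outside a set of probability $e^{-cS\log S}$, trees have too few vertices near the new taxon to overfit its sequence.

## 2 Mathematical setting

### 2.1 Background and notation

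Sites evolve independently on a finite alphabet $\Omega$, under a reversible rate matrix $\Xi$ with positive off-diagonal entries and stationary distribution $\omega$. Put
$$G(l)=e^{\Xi l},\quad m(l)=\min_{\alpha,\beta}G_{\alpha\beta}(l),\quad q=\max_\alpha|\Xi_{\alpha\alpha}|,\quad \xi=\min_{\alpha\ne\beta}\Xi_{\alpha\beta},\quad \omega_*=\min_\alpha\omega_\alpha .$$

For $n\ge2$, let $\mathcal T_n$ be the set of unrooted binary trees on $n$ labelled taxa with branch lengths in $(0,b]$. As in the estimates of DDM, the prior $\pi_0$ is flat: the topology is uniform and the lengths are independent and uniform. Sequences $\psi_1,\dots,\psi_n\in\Omega^S$ give a likelihood $L_n$ and a posterior $\bar\pi_n$. We write $d_t$ for path length in a tree $t$, $\ell(t)$ for its total length, and $\mu(f)$ for $\int f\,d\mu$. A number of *steps* always means a number of edges.

Positive constants $c,C$ may depend on $\Xi$, $b$, a proposal constant $a$ and a failure probability $\delta$. They never depend on $n$, $S$ or the data. Constants $C_0$ depend only on $\Xi$ and $b$. For $0<l\le b$,
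$$G_{\alpha\beta}(l)\ge cl,\qquad |G^{(k)}_{\alpha\beta}(l)|\le C\,G_{\alpha\beta}(l)/l\quad(k=1,2,3).\tag{2.1}$$
Moreover, $e^{ql}G(l)=e^{(\Xi+qI)l}$ is entrywise nondecreasing in $l$.

We compare two taxa through
$$\hat F_{ij}=\frac1S\sum_{u=1}^S\frac{\mathbf 1\{\psi_i(u)=\psi_j(u)\}}{\omega_{\psi_i(u)}}-1,\qquad F(d)=\operatorname{tr}G(d)-1 .$$
Let $-\gamma$ be the smallest eigenvalue of $\Xi$. The function $F$ is a sum of decaying exponentials, and $-F'(d)\ge\gamma e^{-\gamma d}$. Under the law $\mathbb P_t$ of sequences evolving on $t$, the mean of $\hat F_{ij}$ is $F(d_t(i,j))$. Hoeffding's inequality gives
$$\mathbb P_t\big(|\hat F_{ij}-F(d_t(i,j))|>z\big)\le2\exp(-2\omega_*^2Sz^2).\tag{2.2}$$

### 2.2 Sequential Monte Carlo

Let $o$ be the new taxon, with sequence $\psi_o$. The tree $t=T(r,e,x,y)$ is obtained from $r\in\mathcal T_n$ by attaching $o$ at position $x$ on edge $e$, with a pendant edge of length $y$. Conversely, deleting $o$ from $t\in\mathcal T_{n+1}$ gives a tree $\varrho(t)$ in which two edges have merged into one, of length $s(t)$. Attachments therefore reach the set
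$$\mathcal T^\circ=\{t\in\mathcal T_{n+1}:s(t)\le b\},$$
which has prior probability $1/2$. Define
$$g(t)=\frac{L_{n+1}(t)}{L_n(\varrho(t))},\qquad \nu(dt)=\bar\pi_n(dr)\,de\,dx\,dy,\qquad Z=\nu(g),$$
where $de$ is counting measure. Thus $g(t)$ is the conditional probability of $\psi_o$ given the old sequences, and $m(y)^S\le g\le1$. The change of variables has Jacobian one, so $\pi^\circ=g\nu/Z$ is $\bar\pi_{n+1}$ conditioned on $\mathcal T^\circ$.

An update starts with $K$ independent draws from $\bar\pi_n$. It extends each draw with a positive proposal density $Q(e,x,y\mid r)$ and gives it weight $w=g/Q$. With $\mathrm{ESS}=(\sum w_i)^2/\sum w_i^2$, the law of large numbers yields
$$\lim_{K\to\infty}\frac K{\mathrm{ESS}}=\mathcal R:=\frac{\nu(g^2/Q)}{Z^2}.$$

DDM identify $\mathcal T^\circ$ with $\mathcal T_{n+1}$, whereas we keep the two apart. The integral in their Theorem 6.1, taken over the reachable trees, equals $\bar\pi_{n+1}(\mathcal T^\circ)^2\mathcal R$. All our upper bounds therefore apply to it, and in our main theorem $\bar\pi_{n+1}(\mathcal T^\circ)$ tends to one.

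By Cauchy–Schwarz, every measurable $U\subset\mathcal T^\circ$ satisfies
$$\pi^\circ(U)^2\le\mathcal R\,\nu(Q\mathbf 1_U).\tag{2.3}$$

Bounds on $\mathcal R$ also control finite samples. For fixed data, every $K\ge1$ and every $\epsilon>0$,
$$\Pr\big(\mathrm{ESS}\ge\epsilon K/(4\mathcal R)\big)\ge1-2\epsilon .\tag{2.4}$$
This is trivial if $K\le4\mathcal R/\epsilon$. Otherwise, scale the weights to have mean one. The events $\sum w_i<K/2$ and $\sum w_i^2>K\mathcal R/\epsilon$ then each have probability at most $\epsilon$, by the inequalities of Chebyshev and Markov.

## 3 Proposals for online phylogenetic SMC

Write $Q=P(e\mid r)\,p(x,y\mid r,e)$, and fix a constant $a\ge1$.

### 3.1 Length-based and likelihood-based proposals

These two classes are due to DDM. A proposal is *length-based* if $P(e\mid r)=l_e/\ell(r)$. Put
$$\mathcal G(r,e)=\iint g(T(r,e,x,y))\,dx\,dy,\qquad \hat g(r,e)=\sup_{x,y}g(T(r,e,x,y)).$$
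A proposal is *likelihood-based* if $P(e\mid r)$ is proportional to a utility $f(r,e)$ with $\mathcal G\le f\le aS^2\mathcal G$. The next lemma, proved in the Appendix, shows that the maximum likelihood utility $f=b\,l_e\hat g$ qualifies. The corresponding constant in Lemma 3.5 of DDM is exponential in $S$.

**Lemma 3.1.** *For $j=1,2$, we have $l_e\,\hat g(r,e)^j\le CS^2\iint g(T(r,e,x,y))^j\,dx\,dy$.*

### 3.2 Diffuse and focused proposals

A proposal is *diffuse* if $a^{-1}\le b\,l_e\,p\le a$. Uniform attachment is an example.

To define the alternative, take on each side of $e$ a leaf at the fewest steps from $e$, breaking ties by label. Call these leaves $i$ and $j$. Let $(\hat x,\hat y)$ be the lexicographically first minimizer over $[0,l_e]\times[0,b]$ of
$$\sum_{k\in\{i,j\}}\big|F(d_{T(r,e,x,y)}(o,k))-\hat F_{ok}\big|.\tag{3.1}$$
A proposal is *focused* if
$$p(x,y\mid r,e)\ge\frac{S}{a\,(1+S(x-\hat x)^2)(1+S(y-\hat y)^2)}.$$
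For example, one may draw $x$ and $y$ from Cauchy distributions with centres $\hat x,\hat y$ and scale $S^{-1/2}$, conditioned on their allowed ranges.

## 4 Characterizing changes in the posterior when a new sequence arrives

### 4.1 Arbitrary sequences

The average branch length assumption of DDM (their Assumption 3.3) is always satisfied.

**Lemma 4.1.** *For all $n$ and all data, $\bar\pi_n(\ell)/(2n-3)\ge b/(2+qbS)$.*

*Proof.* Fix the topology and all lengths except $l_e$. Each site likelihood is a nonnegative combination of entries of $G(l_e)$. The conditional posterior density of $l_e$ is therefore $e^{-qSl_e}$ times a nondecreasing function. Nondecreasing functions of one variable are nonnegatively correlated, so the conditional mean is at least that of the truncated exponential distribution. With $z=qbS$, the latter is
$$b\Big(\frac1z-\frac1{e^z-1}\Big)\ge\frac b{2+z},$$
because $e^z-1\ge z+z^2/2$. ∎

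### 4.2 Sequences generated by the model

**Assumption 4.2.** *A tree $t^*$ is drawn from $\pi_0$ conditioned on $\mathcal T^\circ$, and the $n+1$ sequences evolve on $t^*$.*

The conditioning means that the true tree respects the bound $b$ both before and after the update. No lower bound is imposed on its branch lengths. Put $W(t)=g(t)/g(t^*)$.

**Theorem 4.3.** *There is $\eta=\eta(\Xi,b)\in(0,1/50]$ such that for each $\delta>0$ there are $C$ and $S_0$ with the following property. Suppose that Assumption 4.2 holds, $S\ge S_0$ and $2\le n\le\exp(S^\eta)$. With probability at least $1-\delta$, there are a set $\mathcal U\subset\mathcal T^\circ$ and a function $\Gamma\ge0$ on $\mathcal T_{n+1}$ such that:*

1. *$\bar\pi_{n+1}\big(e^{\Gamma^2/C}+s^{-3/2}+n/(\ell\circ\varrho)\big)\le C$.*
2. *$\bar\pi_{n+1}\big((1+W^3)\mathbf 1_{\mathcal U^c}\big)\le\exp(-S^{1/6})$.*
3. *For each $r$, at most one edge admits an attachment in $\mathcal U$. Every $t=T(r,e,x,y)\in\mathcal U$ satisfies*
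$$l_e\ge1/C,\qquad |x-\hat x|+|y-\hat y|\le C\,\Gamma(t)/\sqrt S,\qquad W(t)\le e^{C(1+\Gamma(t))}.$$
4. *$Z\ge g(t^*)/(CS)$.*

For the rest of this section, $\eta$ is small in terms of $\Xi$ and $b$, $S$ is large, $n\le\exp(S^\eta)$, and $R=\lceil\log^2S\rceil$. The lemmas are proved in the Appendix.

Root each $t\in\mathcal T_{n+1}$ at $o$. The *level* of a vertex is its number of steps from $o$. The level $k_e$ of an edge is that of its farther endpoint. Call $t$ *regular*, with constant $A$, if $s(t)\le b-1/A$ and, for all $k\ge1$:

- there are at most $Ak^3$ edges of level $k$, each of length at least $1/(Ak^3)$;
- each vertex of level $k$ is at distance at least $bk/12-A$ from $o$.

**Lemma 4.4.** *If $A=A(\delta)$ is large, then with probability at least $1-\delta$ the tree $t^*$ is regular and*
$$\#\{\text{leaves }j:d_{t^*}(i,j)\le\rho\}\le S^{7\eta}\rho^2\quad\text{for all leaves }i\text{ and all }\rho\ge1.\tag{4.1}$$

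We first treat trees far from $t^*$. We use tests and an entropy bound, as in Bayesian nonparametrics (Ghosal et al., 2000). The use of many tests in separate parts of a phylogeny is in the spirit of Roch and Sly (2017).

A tree *fits* if $|\hat F_{ij}-F(d_t(i,j))|\le S^{-2/5}$ for all pairs of its leaves. For each integer $1\le D\le(\log S)/(4\gamma)$, put
$$\theta_D=\omega_*e^{-\gamma D},\qquad N_D=\lceil e^{2\gamma D}\log S\rceil .$$
The path between distinct leaves $i,j$ is a *$D$-defect* if $d_t(i,j)\le D$ and $\hat F_{ij}<\theta_D/2$. A tree is *admissible* if all its lengths are at least $e^{-S^2}$ and, for each such $D$, it does not contain $N_D$ vertex-disjoint $D$-defects.

**Lemma 4.5.** *$\int\mathbb P_t(t\text{ is not admissible})\,\pi_0(dt)\le e^{-cS\log S}$.*

A tree has *depth at most $h$* if, at every vertex $v$, every branch leaving $v$ contains a leaf within distance $h$ of $v$. A tree is *sparse* if all its lengths are at least $e^{-S^2}$ and at most $S^{1/10}$ vertices lie within distance $R$ of $o$.

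**Lemma 4.6.** *There is a deterministic $h$, with $b\le h\le C_0\eta\log S$, such that the following holds whenever $t^*$ fits and satisfies (4.1). Every admissible $t$ is sparse, and both $t$ and $\varrho(t)$ have depth at most $h$.*

**Lemma 4.7.** *With probability $1-o(1)$ as $S\to\infty$, every sparse tree has $W(t)\le\exp(S^{1/8})$.*

We next treat trees that fit. The following is a local form of the principle that short distances determine a tree (Erdős et al., 1999; Mossel, 2007; Daskalakis et al., 2011).

**Lemma 4.8.** *Let $t_1,t_2$ be trees on the same taxa that both fit and have depth at most $h$. Let $B$ be a subtree of $t_1$ such that every edge with an endpoint in $B$ is longer than $2S^{-3/8}$. Then $B$ embeds in $t_2$ by a map that sends edges to edges, sends internal vertices to internal vertices, fixes labelled leaves, and changes each length by at most $S^{-3/8}$.*

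The *pattern* of $t$ is its rooted topology up to level $2R$, including the labels of the taxa in that range. List the leaves as $i_1=o,i_2,\dots$ by increasing level, breaking ties by label, and define
$$\Gamma(t)=\sqrt S\,\max_{j<k}\frac{|\hat F_{i_ji_k}-F(d_t(i_j,i_k))|}{k}.$$
Let $\Gamma^-(t)$ be the same maximum restricted to $j\ge2$. It does not involve $\psi_o$. For trees with the same pattern, put
$$\|t-t^*\|=\sqrt S\max_{k_e\le R}k_e^{-\kappa}\,|l_e(t)-l_e(t^*)|,$$
where $\kappa$ is given by the next lemma.

**Lemma 4.9.** *There is $\kappa=\kappa(\Xi,b,A)>0$ such that, if $t^*$ is regular and $t$ has its pattern, then*
$$\|t-t^*\|\le C(\Gamma(t)+\Gamma(t^*)).$$
*If, in addition, the lengths of the edge of level 1 and of one edge of level 2 differ by at most $S^{-1/2}$ between the two trees, then $\|t-t^*\|\le C(1+\Gamma^-(t)+\Gamma^-(t^*))$.*

**Lemma 4.10.** *Fix a regular $t^*$. With probability at least $1-\delta$, every $t$ with the pattern of $t^*$ and with $\max_{k_e\le R}|l_e(t)-l_e(t^*)|\le S^{-3/8}$ satisfies*
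$$-C(1+\|t-t^*\|)^2\le\log W(t)\le C(1+\|t-t^*\|).$$

*Proof of Theorem 4.3.* We discard a bounded number of events of probability at most $\delta$, and rescale $\delta$ at the end.

The law in Assumption 4.2 is at most twice the unconditioned joint law of tree and data. Bayes' formula therefore gives, for every $f(t,\psi)\ge0$,
$$\max\big\{\mathbb Ef(t^*,\psi),\ \mathbb E\,\bar\pi_{n+1}(f(\cdot,\psi))\big\}\le2\int\mathbb E_tf(t,\psi)\,\pi_0(dt).\tag{4.2}$$

(1) By (2.2), $\mathbb P_t(\Gamma(t)>z)\le\sum_{k\ge2}2k\,e^{-2\omega_*^2k^2z^2}$, so $\mathbb E_te^{c\Gamma(t)^2}\le C$. The prior density of $s$ is at most $s/b^2$, so $\pi_0(s^{-3/2})\le C$. Under the prior, $\ell\circ\varrho$ is a sum of $n-1$ copies of $s$, and convexity gives $\pi_0(n/(\ell\circ\varrho))\le C$. Statement 1 follows from (4.2) and Markov's inequality. After enlarging $A$, we may also assume $\Gamma(t^*)\le A$.

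(2) Let $\mathcal U$ be the set of admissible trees that fit. By (2.2) and a union bound, $\mathbb P_t(t\text{ does not fit})\le e^{-cS^{1/5}}$. By Lemmas 4.4 and 4.5 and (4.2), we may assume that $t^*$ is regular, satisfies (4.1) and lies in $\mathcal U$, and that
$$\bar\pi_{n+1}(\text{not admissible})\le e^{-cS\log S},\qquad \bar\pi_{n+1}(\text{does not fit})\le e^{-cS^{1/5}}.$$
The pendant edge of $o$ in $t^*$ has length at least $1/A$, so $W\le e^{CS}$ everywhere. On admissible trees, Lemmas 4.6 and 4.7 give $W\le\exp(S^{1/8})$. Combining these bounds proves statement 2.

(3) Let $t\in\mathcal U$. Apply Lemma 4.8 to the part of $t^*$ up to level $2R$. The embedding fixes $o$ and preserves degrees, so $t$ has the pattern of $t^*$, and corresponding lengths differ by at most $S^{-3/8}$. In particular $1/C\le s(t)\le b$, so $\mathcal U\subset\mathcal T^\circ$. Lemmas 4.9 and 4.10 give the bound on $W$.

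The leaves $i,j$ in (3.1) are determined by the pattern. So is the number of steps from $i$ to $e$ along the path from $i$ to $j$. Hence $r$ determines $e$.

By regularity, $i$ and $j$ have bounded levels and bounded positions in the list of leaves. The value of (3.1) at $(x,y)$ is thus at most $C\Gamma(t)/\sqrt S$, and so is its value at $(\hat x,\hat y)$. All the distances involved are bounded, so $|F'|\ge c$ on their range. Up to additive constants, the distances from $o$ to $i$ and $j$ are $y+x$ and $y-x$. This gives the bound on $|x-\hat x|+|y-\hat y|$.

(4) Condition on the old sequences. The conditional law of $t^*$ is $\nu/(b\,\bar\pi_n(\ell))$. Consequently
$$\mathbb E\big[1/\bar\pi_n(\ell)\big]=\mathbb E\big[1/\ell(\varrho(t^*))\big]\le C/n,$$
and we may assume $\bar\pi_n(\ell)\ge cn$.

Let $\mathcal V$ consist of the regular trees $t$ for which $\Gamma^-(t)\le A$ and $\varrho(t)$ fits and has depth at most $h$. This set depends only on the old sequences. On the events already retained, it contains $t^*$.

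At most $2n-3$ patterns occur in $\mathcal V$. To see this, fix $t_0\in\mathcal V$. For any $t\in\mathcal V$, delete $o$ from its pattern and merge the two edges of level 2. Lemma 4.8 embeds the result in $\varrho(t_0)$. Attaching $o$ to the image of the merged edge recovers the pattern of $t$, so that image determines the pattern.

Partition $\mathcal V$ according to the pattern and the values of $\lfloor\sqrt S\,l_e\rfloor$ on two edges: the edge of level 1, and the edge of level 2 leading to $i_2$. There are at most $CnS$ cells. The cells of conditional probability less than $\delta/(CnS)$ have total conditional probability at most $\delta$. We may therefore assume that the cell containing $t^*$ has $\nu$-measure at least
$$b\,\bar\pi_n(\ell)\,\frac{\delta}{CnS}\ge\frac cS .$$
On this cell $\|t-t^*\|\le C$, by Lemma 4.9. Since $CR^\kappa S^{-1/2}\le S^{-3/8}$, Lemma 4.10 gives $W\ge c$ there. Integrating $g$ over the cell proves statement 4. ∎

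## 5 Effective sample sizes of online phylogenetic SMC

We begin with arbitrary data. The conditions on proposals below follow from those in Theorems 6.2 and 6.3 of DDM, and they hold for diffuse proposals.

**Theorem 5.1 (Arbitrary sequences).** *Suppose the proposal is length-based with $\iint p^{-1}dx\,dy\le a\,l_e^2$, or likelihood-based with $p^{-1}\le a$. Then, for every $n\ge2$ and every data set,*
$$\mathcal R\le CS^4\,m(b)^{-S}.$$

*Proof.* The function $m$ is Lipschitz and $m(b)>0$, so $\int_0^bm(y)^Sdy\ge c\,m(b)^S/S$. Lemma 4.1 then gives $Z\ge cn\,m(b)^S/S^2$. It suffices to show that $\nu(g^2/Q)\le CnS^2Z$.

In the length-based case, $\hat g\le1$ and Lemma 3.1 give
$$\sum_e\iint\frac{g^2}Q\le a\,\ell(r)\sum_el_e\,\hat g(r,e)\le CnS^2\sum_e\mathcal G(r,e).$$
In the likelihood-based case $\iint g^2/p\le a\,\mathcal G(r,e)$, so each of the $2n-3$ edges contributes at most $a^2S^2\sum_{e'}\mathcal G(r,e')$. In both cases, integration against $\bar\pi_n$ completes the proof. ∎

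The exponential factor cannot be replaced by a subexponential one. The example is given in the Appendix.

**Proposition 5.2.** *For the Jukes–Cantor model, any $b>0$ and $n=2$, there are data sets with $S\to\infty$ on which every proposal has $\mathcal R\ge e^{cS}$.*

We now come to the main theorem. Set $\tau=n$ for a length-based proposal and $\tau=1$ for a likelihood-based one. Set $\sigma=S$ for a diffuse proposal and $\sigma=1$ for a focused one.

**Theorem 5.3 (Sequences generated by the model).** *There is $\eta=\eta(\Xi,b)>0$ such that for all $\delta>0$ and $a\ge1$ there are $C$ and $S_0$ with the following property. Suppose that Assumption 4.2 holds, $S\ge S_0$ and $2\le n\le\exp(S^\eta)$. With probability at least $1-\delta$, we have $\bar\pi_{n+1}(\mathcal T^\circ)\ge1-\exp(-S^{1/6})$, and every proposal of each of the four types satisfies*
$$C^{-1}\tau\sigma\le\mathcal R\le C\tau\sigma .$$
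*In particular, a focused likelihood-based proposal has $\lim_{K\to\infty}\mathrm{ESS}/K\ge1/C$, where $C$ is independent of $n$ and $S$.*

*Proof.* Work on the event of Theorem 4.3, whose second statement gives the bound on $\bar\pi_{n+1}(\mathcal T^\circ)$. For $f\ge0$ supported on $\mathcal T^\circ$, statement 4 gives
$$Z^{-2}\nu(g^2f)=Z^{-1}\pi^\circ(gf)\le CS\,\bar\pi_{n+1}(Wf).$$
Statements 1 and 3 then imply
$$Z^{-2}\nu\big(g^2\,l_e^{-1}(1+\Gamma)^4\mathbf 1_{\mathcal U}\big)\le CS.\tag{5.1}$$
Recall that $l_e=s(t)$. Statements 1 and 2 and Hölder's inequality imply
$$Z^{-2}\nu\big(g^2\,l_e^{-1}\mathbf 1_{\mathcal U^c}\big)\le CS\,\bar\pi_{n+1}(s^{-3/2})^{2/3}\,\bar\pi_{n+1}(W^3\mathbf 1_{\mathcal U^c})^{1/3}\le e^{-S^{1/7}}.\tag{5.2}$$
We have $1/p\le CS$ everywhere, and $1/p\le C\sigma(1+\Gamma)^4/S$ on $\mathcal U$. Hence
$$Z^{-2}\nu\big(g^2/(l_e\,p)\big)\le C\sigma.\tag{5.3}$$

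*Upper bound for length-based proposals.* Here $1/P(e\mid r)\le2nb/l_e$, so (5.3) gives $\mathcal R\le Cn\sigma$.

*Upper bound for likelihood-based proposals.* Here
$$\frac1{P(e\mid r)}\le1+aS^2\sum_{e'\ne e}\frac{\mathcal G(r,e')}{\mathcal G(r,e)}.$$
The first term contributes at most $C\sigma$ to $\mathcal R$, by (5.3). For the second, use $\iint g^2/p\le CS\,\hat g\,\mathcal G$ and $\mathcal G\le b^2\hat g$. Its contribution is at most
$$CS^3Z^{-2}\int\sum_{e\ne e'}\hat g(r,e)\,\hat g(r,e')\,\bar\pi_n(dr).\tag{5.4}$$
Let $I(r)$ be the set of edges with no attachment in $\mathcal U$. It contains at least one of any two distinct edges, so the sum in (5.4) is at most
$$4n\Big(\sum_e\hat g(r,e)^2\Big)^{1/2}\Big(\sum_{e\in I(r)}\hat g(r,e)^2\Big)^{1/2}.$$
Apply Cauchy–Schwarz in $r$, then Lemma 3.1 with $j=2$, and then (5.1) and (5.2). This bounds (5.4) by $CnS^6\exp(-S^{1/7}/2)$, which tends to zero because $\log n\le S^{1/50}$.

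*Lower bounds.* For a large constant $C'$, the set
$$U=\{t\in\mathcal U:\Gamma(t)\le C',\ \ell(\varrho(t))\ge n/C'\}$$
has $\pi^\circ(U)\ge1/2$. For each $r$, all attachments in $U$ lie on one edge, of length at least $1/C$, and in a rectangle of area at most $C/S$. If there are any, a length-based proposal selects that edge with probability at most $C/n$. Given the edge, a diffuse proposal hits the rectangle with probability at most $C/S$. Thus $\nu(Q\mathbf 1_U)\le C/(\tau\sigma)$ in all four cases, and (2.3) completes the proof. ∎

By (2.4), the upper bounds on $\mathcal R$ also give ESS guarantees for every finite $K$.

## 6 Discussion

For data generated by the model, the loss of ESS in an update comes, up to a constant, from two searches. Finding the edge without guidance costs a factor $n$, and finding the two new lengths costs a factor $\sqrt S$ each. The information that the new sequence carries about the old tree costs only a bounded factor. This agrees with the advantage of guided proposals reported by Fourment et al. (2018).

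Our results concern one update started from the current posterior. They do not bound the accumulation of error over many updates, or the mixing time of Markov kernels used between updates. They use a flat prior with bounded lengths and a known rate matrix, and we have not optimized $\eta$ or the dependence on $\delta$. It remains open whether $S\ge C\log n$ suffices in Theorem 5.3, and what happens under priors with unbounded branch lengths.

## 7 Appendix

*Proof of Lemma 3.1.* Let $z=1/(2S)$. By (2.1), $G_{\alpha\beta}((1-z)l)\ge(1-z)^CG_{\alpha\beta}(l)$. Monotonicity of $e^{ql}G(l)$ then gives
$$G_{\alpha\beta}((1-z)l+zl')\ge e^{-Cz}G_{\alpha\beta}(l)\qquad(l,l'\in(0,b]).$$
Apply this to the three lengths $x$, $l_e-x$ and $y$ at every site. Replacing $(x,y)$ by $(1-z)(x,y)+z(x',y')$ decreases $g$ by at most a constant factor. As $(x',y')$ ranges over all positions, these points fill a rectangle of area $z^2b\,l_e$. Integrate over it and take the supremum over $(x,y)$. ∎

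*Proof of Lemma 4.4.* Conditioning on $\mathcal T^\circ$ at most doubles probabilities, so we work under $\pi_0$. First, $\pi_0(b-1/A<s\le b)\le1/(Ab)$.

Root the tree at a fixed leaf and order children at random. Below the root we obtain a uniform plane binary tree with $n$ leaves. Let $Y_k$ be the number of edges of level $k$. Its mean is classical (Meir and Moon, 1978). If $\mathcal B=z+\mathcal B^2$, then Lagrange inversion gives, for $k\le n$,
$$\mathbb EY_k=\frac{[z^n]\,2^{k-1}\mathcal B^k}{[z^n]\,\mathcal B}=k\prod_{j=0}^{k-2}\frac{2(n-1-j)}{2n-2-j}\le k .$$
The conditions on the numbers and lengths of edges therefore fail with probability at most $\sum_kCk/(Ak^3)\le C/A$.

A fixed path of $k$ edges is shorter than $bk/12$ with probability at most $(k/12)^k/k!\le4^{-k}$. At most $2^k$ such paths start at $o$, and only $k>12A/b$ can violate the distance condition. This proves regularity.

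For (4.1), view the plane tree as a Galton–Watson tree with offspring generating function $f(z)=(1+z^2)/2$, conditioned to have $n$ leaves. That event has probability at least $cn^{-3/2}$. Since $f(1+1/k)\le1+1/(k-1)$ for $k\ge2$, the unconditioned process satisfies $\mathbb E(1+1/k)^{Y_k}\le2$. Hence it has $Y_k\ge k\Lambda$ with probability at most $2^{1-\Lambda}$.

Take $\Lambda=S^{2\eta}$. By union bounds, the following hold outside probability $Cn^42^{-\Lambda}=o(1)$. For every root leaf and every $k$, we have $Y_k\le k\Lambda$. Every path with $k\ge\Lambda$ edges has length at least $bk/12$. A ball of radius $\rho$ around a leaf then has at most $1+\Lambda(\Lambda+12\rho/b)^2\le S^{7\eta}\rho^2$ vertices. ∎

*Proof of Lemma 4.5.* The prior probability of a length below $e^{-S^2}$ is at most $2ne^{-S^2}/b$.

Fix $t$ and $D$. Consider a path of length $d\le D$ between leaves $i,j$, and let $v$ be its vertex closest to $o$. Given the sequence at $v$, the summands of $\hat F_{ij}$ are independent. At a site where $v$ has state $\alpha$, reversibility shows that the summand, after subtracting 1, has mean
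$$\sum_\beta\frac{G_{\alpha\beta}(d_t(v,i))\,G_{\alpha\beta}(d_t(v,j))}{\omega_\beta}-1=\frac{G_{\alpha\alpha}(d)}{\omega_\alpha}-1\ge e^{-\gamma d}\Big(\frac1{\omega_\alpha}-1\Big)\ge\theta_D .$$
The first inequality follows from the spectral decomposition of $\Xi$. By Hoeffding's inequality, the path is a $D$-defect with conditional probability at most $\exp(-\omega_*^2S\theta_D^2/2)$, whatever the sequence at $v$.

Order any family of vertex-disjoint paths by nondecreasing level of their top vertices. No earlier path contains a descendant of a later top vertex $v$, since it would then contain $v$. By the Markov property, the same bound holds conditionally on the sequences at the ends of all earlier paths.

The probability of $N_D$ disjoint $D$-defects is therefore at most
$$\big[(n+1)^2\exp(-\omega_*^2S\theta_D^2/2)\big]^{N_D}\le e^{-cS\log S},$$
where we used $Se^{-2\gamma D}\ge\sqrt S$ and $\log n\le S^\eta$. Sum over $D$. ∎

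*Proof of Lemma 4.6.* Suppose $d_t(i,j)\le D$ and the path between $i$ and $j$ is not a $D$-defect. Since $t^*$ fits, $F(d_{t^*}(i,j))\ge\omega_*S^{-1/4}/2-S^{-2/5}$. As $F$ decays exponentially,
$$d_{t^*}(i,j)\le R.\tag{7.1}$$

*Depth.* A *clade* is a component left by deleting an edge, rooted at its endpoint of that edge. Its *reach* is the least number of steps from its root to one of its leaves. Put
$$j=\lceil8\eta\log_2S\rceil,\quad D_1=\lceil4jb\rceil,\quad J=j+\lceil\log_2N_{D_1}\rceil,\quad D_2=\lceil2Jb+2b\rceil .$$
All four numbers are at most $C_0\eta\log S$. For small $\eta$, both $D_1$ and $D_2$ are thus allowed values of $D$.

Every clade of reach at least $j$ contains a $D_1$-defect. Indeed, take a minimal descendant clade of reach at least $j$. It has $2^j$ vertices at $j$ steps below its root. By minimality, each has a descendant leaf within $j$ further steps. These $2^j>S^{7\eta}R^2$ leaves are pairwise within distance $4jb$. If no pair formed a defect, (7.1) would contradict (4.1).

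A clade of reach at least $J$ contains $2^{J-j}\ge N_{D_1}$ disjoint clades of reach at least $j$, which admissibility forbids. So $t$ has depth at most $Jb$. A path ending at $o$ can be diverted at the neighbour of $o$ into the third branch there. Hence $\varrho(t)$ has depth at most $h:=2Jb$.

*Sparseness.* Choose a $D_2$-defect whose top vertex has maximal level, mark that vertex, discard all defects through it, and repeat. Any remaining path that meets the chosen one passes through its top vertex, so the chosen paths are disjoint. We obtain a set $X$ of fewer than $N_{D_2}$ vertices that meets every $D_2$-defect.

Give each vertex $v$ a descendant leaf $\lambda(v)$ within $J$ steps, with $\lambda(o)=o$. Let $X'$ be the set of $v$ whose path to $\lambda(v)$ meets $X$. Then $X\subset X'$ and $|X'|\le(J+1)N_{D_2}$. Deleting $X'$ from the subtree of vertices within distance $R$ of $o$ leaves at most $2|X'|+1$ components.

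Two vertices of one component can be joined inside it by at most $2R/b+1$ moves, each of distance at most $2b$. For a move from $v$ to $v'$, the path from $\lambda(v)$ to $\lambda(v')$ avoids $X$ and has length at most $D_2$. By (7.1), all leaves assigned to the component are therefore within $t^*$-distance $CR^2$ of one another. By (4.1) there are at most $CS^{7\eta}R^4$ of them, and each is assigned to at most $J+1$ vertices.

The ball thus has at most $CJ^2N_{D_2}S^{7\eta}R^4\le S^{C_0\eta}$ vertices. This is at most $S^{1/10}$ for small $\eta$. ∎

Lemmas 4.7 and 4.10 use a contraction argument familiar from nonlinear filtering (Atar and Zeitouni, 1997). For one site, let $\phi_t$ be the log conditional probability of the state at $o$ given the states at the old leaves. Thus $\log g(t)$ is the sum of $\phi_t$ over sites.

In the pruning recursion, $\Lambda_v$ is the indicator vector of the observed state if $v$ is an old leaf. Otherwise it is the entrywise product of the *messages* $G(l_{vv'})\Lambda_{v'}$ from the children $v'$ of $v$. The conditional law at $o$ is proportional to $\omega\Lambda_o$. For positive vectors, let
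$$H(\mu,\mu')=\max_\alpha\log(\mu_\alpha/\mu'_\alpha)-\min_\alpha\log(\mu_\alpha/\mu'_\alpha).$$

**Lemma 7.1.** *Let $\mu$ be the message entering $v$ along $e$. Replacing it by a positive vector $\mu'$ changes $\phi_t$ by at most $e^{-2\xi d_t(o,v)}H(\mu,\mu')$, whatever positive messages enter the path from $v$ to $o$ from the side. Moreover,*
$$H(\mu,\mathbf 1)\le\log(C/l_e),\qquad|\partial\phi_t/\partial l_e|\le Ce^{-2\xi d_t(o,v)}/l_e .$$

*Proof.* By the theorem of Birkhoff (1957), a positive matrix $G$ contracts $H$ by the factor $(1-\sqrt\chi)/(1+\sqrt\chi)$, where
$$\chi=\min\frac{G_{\alpha\beta}G_{\alpha'\beta'}}{G_{\alpha\beta'}G_{\alpha'\beta}}.$$
For $G(l)$ we have $\chi\ge m(l)^2$, so the factor is at most $e^{-2m(l)}$. Writing $G(l)=G(l/N)^N$ and letting $N\to\infty$ gives the factor $e^{-2\xi l}$.

Entrywise multiplication by a positive vector preserves $H$. Two probability vectors have all log ratios bounded in absolute value by their $H$-distance. This proves the first claim.

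The entries of $G(l_e)\Lambda$ lie between $m(l_e)\sum_\alpha\Lambda(\alpha)$ and $\sum_\alpha\Lambda(\alpha)$. Their logarithmic derivatives are at most $C/l_e$ in absolute value, by (2.1). The other two claims follow. ∎

*Proof of Lemma 4.7.* Let $M=S^{1/10}$. Given a sparse tree, keep only the vertices within distance $R$ of $o$, and replace the messages along the cut edges by $\mathbf 1$. By Lemma 7.1, this changes $\phi_t$ by at most $CMS^2e^{-2\xi(R-b)}\le1/S$. Next round the logarithm of each remaining length down to a multiple of $S^{-2}$. By (2.1), this changes $\phi_t$ by at most $CM/S^2\le1/S$.

Counting rooted shapes, leaf labels and rounded lengths gives at most $(CnS^4)^M$ possible results. Each defines a conditional probability $g'$ of $\psi_o$ given the old sequences, so $\mathbb E_{t^*}[g'/g(t^*)]=1$. Therefore
$$\mathbb E_{t^*}\sup_{t\text{ sparse}}W(t)\le e^2(CnS^4)^M=\exp(o(S^{1/8})),$$
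since $\eta\le1/50$. Apply Markov's inequality. ∎

*Proof of Lemma 4.8.* Put $\epsilon=S^{-3/8}/6$, and write $d_1,d_2$ for the two metrics. On $[0,6h+1]$ we have $|F'|\ge S^{-C_0\eta}$. Both trees fit, and $2/5>3/8$. For small $\eta$ it follows that
$$|d_1(i,j)-d_2(i,j)|\le\epsilon\quad\text{whenever either distance is at most }6h.\tag{7.2}$$

For a vertex $v$ of either tree, define a vector indexed by taxa, $\Pi_v(i)=\min(d(v,i),4h)$. Within one tree,
$$\min(d(v,v'),3h)\le\|\Pi_v-\Pi_{v'}\|_\infty\le d(v,v').\tag{7.3}$$
For the lower bound, take a leaf within $h$ of $v$ in a direction away from $v'$, or take $v$ itself if it is a leaf.

Give each vertex $v$ of either tree a *partner* $v^\#$ in the other. A leaf is its own partner. If $v$ is internal, choose leaves $j_1,j_2,j_3$ within $h$ of $v$, one in each branch. Let $v^\#$ be their median in the other tree, which is an internal vertex. In each tree the median $v$ satisfies
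$$2d(j_1,v)=d(j_1,j_2)+d(j_1,j_3)-d(j_2,j_3),\qquad d(v,i)=\max_k\{d(j_k,i)-d(j_k,v)\},$$
together with the permuted forms of the first identity. With (7.2), these give $\|\Pi_v-\Pi_{v^\#}\|_\infty\le3\epsilon$. By (7.3), any two partner pairs $(v,w)$ and $(v',w')$ in $t_1\times t_2$, formed in either direction, satisfy
$$|\min(d_1(v,v'),3h)-\min(d_2(w,w'),3h)|\le6\epsilon.\tag{7.4}$$

Let $vv'$ be an edge of $B$, of length $l\le h$. By (7.4), the partners of $v$ and $v'$ are distinct, and their distance is within $6\epsilon$ of $l$. Suppose a vertex $w$ lies strictly between them. Its partner $u$ is internal, and
$$d_1(v,u)+d_1(u,v')\le l+18\epsilon .$$
All edges at $v$ and $v'$ are longer than $12\epsilon$, so $u\in\{v,v'\}$. Say $u=v$. Then $v^\#$ and $w$ are distinct internal vertices at distance at most $6\epsilon$.

Four branches leave the path between $v^\#$ and $w$ at its ends. In each, choose a leaf within $h$ of that end. Any two of these leaves $i,j$ satisfy $d_2(v^\#,i)+d_2(v^\#,j)-d_2(i,j)\le12\epsilon$, and hence
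$$d_1(v,i)+d_1(v,j)-d_1(i,j)\le19\epsilon .$$
But two of the four lie in the same branch at $v$, and for them the left side exceeds $24\epsilon$. This contradiction shows that the partner map sends edges of $B$ to edges.

By (7.4), distinct neighbours of a vertex in $B$ have distinct partners. A locally injective graph homomorphism between trees is injective, so the map is an embedding. ∎

*Proof of Lemma 4.9.* Suppose a vertex of level $k\ge1$ in $t^*$ has no descendant leaf at fewer than $j$ steps. Then $2^j\le A(k+j)^3$, so $j\le C\log(k+1)$. In particular, each edge of level at most $R$ has a taxon of the pattern below it, so the correspondence between these edges in $t$ and $t^*$ is unique.

For an edge $vv'$ of level $k\le R$, with $v$ the parent, choose leaves $j_1,j_2$ in the two other branches at $v$. If $v$ is a leaf, take $j_1=j_2=v$. Choose $j_3,j_4$ at $v'$ in the same way. Then
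$$2d(v,v')=d(j_1,j_3)+d(j_2,j_4)-d(j_1,j_2)-d(j_3,j_4).\tag{7.5}$$
All four leaves can be taken within $C\log(k+1)$ steps of the edge. For the branch towards the root, use $o$ if $k=2$, and a leaf below the sibling of $v$ if $k\ge3$. The leaves lie in the common pattern, so (7.5) holds in both trees.

These leaves have the same positions in both lists, and the positions are at most $Ck^4$. Their mutual distances are at most $C\log(k+1)$ in both trees, and on that range $|F'|\ge c(k+1)^{-C}$. Each distance in (7.5) therefore differs between the trees by at most $Ck^\kappa(\Gamma(t)+\Gamma(t^*))/\sqrt S$, for a suitable $\kappa$. This proves the first claim.

For $k\ge3$ the leaf $o$ is not used, so $\Gamma^-$ may replace $\Gamma$. The same holds for $s(t)$: apply (7.5) to the two vertices of level 2, with leaves chosen below them. The second edge of level 2 has length $s(t)$ minus that of the first. This proves the second claim. ∎

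*Proof of Lemma 4.10.* Let $\tilde t$ be $t^*$ with the lengths of level at most $R$ replaced by those of $t$. Apply Lemma 7.1 to the messages along the at most $AR^3$ edges of level $R$. Regularity gives
$$\|\phi_t-\phi_{\tilde t}\|_\infty\le CR^4e^{-cR}\le1/S .$$
It therefore suffices to treat $\tilde t$.

Below, sums range over the at most $AR^4$ edges of level at most $R$. Write $u_e=l_e(t)-l_e(t^*)$ and $\partial_e=\partial/\partial l_e$. Lemma 7.1 and regularity give $\|\partial_e\phi_{t^*}\|_\infty\le Ck_e^3e^{-ck_e}$, so
$$\sum_ek_e^\kappa\,\|\partial_e\phi_{t^*}\|_\infty\le C.\tag{7.6}$$

On the segment from $t^*$ to $\tilde t$, the varying lengths are at least $1/(2AR^3)$. The function $\phi$ is a difference of logarithms of two sums of products, each product having one transition probability per edge. By (2.1), its derivatives of orders two and three are $O(R^9)$. Hence $\Delta=\phi_{\tilde t}-\phi_{t^*}$ satisfies, uniformly over the states at the leaves,
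$$\Delta=\sum_eu_e\,\partial_e\phi_{t^*}+\frac12\sum_{e,e'}u_eu_{e'}\,\partial_e\partial_{e'}\phi_{t^*}+O(R^{21}S^{-9/8}).\tag{7.7}$$
The quadratic term is $O(R^{17}S^{-3/4})$. Thus $\|\Delta\|_\infty\le C(1+\|t-t^*\|)/\sqrt S$, which is at most 1 because $\|t-t^*\|\le S^{1/8}$.

Let $P^*$ be the law of one site under $t^*$, and let $\hat P$ be the empirical law of the sites. Since $P^*(e^\Delta)=1$, and $1+z\le e^z\le1+z+z^2$ for $|z|\le1$,
$$-C(1+\|t-t^*\|)^2\le S\,P^*(\Delta)\le0.\tag{7.8}$$

Put $\mathbb G=\sqrt S(\hat P-P^*)$. For fixed $f$ we have $\mathbb E_{t^*}|\mathbb Gf|\le\|f\|_\infty$. By (7.6) and Markov's inequality, with probability at least $1-\delta$,
$$\sum_ek_e^\kappa\,|\mathbb G\,\partial_e\phi_{t^*}|\le C,\qquad\sum_{e,e'}|\mathbb G\,\partial_e\partial_{e'}\phi_{t^*}|\le CR^{17}.$$
This event does not depend on $t$. On it, (7.7) gives
$$\sqrt S\,|\mathbb G\Delta|\le C\|t-t^*\|+CR^{17}S^{-1/4}+CR^{21}S^{-1/8}.$$
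Since $\log W(\tilde t)=S\,P^*(\Delta)+\sqrt S\,\mathbb G\Delta$, this bound and (7.8) prove the lemma. ∎

*Proof of Proposition 5.2.* Take all off-diagonal rates equal to $1/3$. Fix a small rational $\varepsilon>0$. Let a fraction $\varepsilon$ of the sites show $(A,C,G)$ at $(1,2,o)$, and let the others show $(A,A,A)$. The functions $S^{-1}\log L_2$ and $S^{-1}\log L_3$ then do not depend on $S$.

For two taxa at distance $l$, the two kinds of site have probabilities proportional to $1+3e^{-4l/3}$ and $1-e^{-4l/3}$. So $L_2$ has a unique maximizer $\hat l$, and $u=e^{-2\hat l/3}$ satisfies
$$\frac\varepsilon{1-\varepsilon}=\frac{3(1-u^2)}{1+3u^2}.\tag{7.9}$$

As $\varepsilon\to0$, all maximizers $(l_1,l_2,l_o)$ of $L_3$ tend to the origin. Indeed, $S^{-1}\log L_3(\varepsilon,\varepsilon,\varepsilon)\to\log(1/4)$, while the probability of $(A,A,A)$ is less than $1/4$ away from the origin. For small $\varepsilon$, the maximizers therefore satisfy $l_1+l_2<b$.

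Suppose every maximizer had $l_1+l_2=\hat l$. Since $L_3$ is symmetric in the three lengths, the only maximizer would be $(\hat l/2,\hat l/2,\hat l/2)$. When all three lengths equal $-\frac34\log u$, the two site probabilities are $(1+9u^2+6u^3)/64$ and $(1-3u^2+2u^3)/64$. Stationarity along this diagonal requires
$$\frac\varepsilon{1-\varepsilon}=\frac{3(1-u^2)(1+2u)}{1+9u^2+6u^3}.$$
Together with (7.9), this forces $u=1/3$. That is false for small $\varepsilon$, since $u\to1$.

Some maximizer therefore has $l_1+l_2\ne\hat l$. Let $I$ be a closed neighbourhood of this value that excludes $\hat l$, and put $U=\{t\in\mathcal T^\circ:s(t)\in I\}$. Continuity of the site probabilities and compactness give
$$\pi^\circ(U)\ge e^{-o(S)},\qquad\nu(Q\mathbf 1_U)=\bar\pi_2(I)\le e^{-cS}.$$
The claim follows from (2.3). ∎
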